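# Spurious local minimizers in the learning of polynomial feedback laws for finite horizon control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Vásquez-Varas compute feedback laws by minimizing, over polynomials, the closed loop cost averaged over initial times and states. They prove convergence for global minimizers, and we ask whether this extends to local ones. Before discretization, all stationary points generate the same trajectories, so they are optimal whenever the infimum is attained. The polynomial problems behave differently. If the state dimension is at least two and the control matrix is nonzero, the data of any smooth problem can be changed arbitrarily little in $C^\infty$ so that *every* admissible feedback law is a limit of local minimizers, one for each large total degree. The costs converge, and the feedback laws converge on every time interval that ends before the horizon. For generic smooth data the same holds along a subsequence of degrees. This remains true with an elastic net penalty of bounded weight, and among problems with a smooth value function.

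## 1. Introduction

Optimal feedback laws can be obtained from the Hamilton–Jacobi–Bellman (HJB) equation, but this is rarely possible in high dimension. An alternative is to parametrize the feedback and minimize its average closed loop cost. This approach has been analyzed for neural networks [KW, BCSW], for polynomials [KVW, KV1], and for non-smooth value functions [KV2]. The convergence results in these works concern global, or nearly global, minimizers of a non-convex problem. Descent methods only look for stationary points.

For finite horizon problems, Kunisch and Vásquez-Varas [KV1] give a reason to hope that the distinction disappears for large degrees. Their Proposition 6 shows that a stationary point of the infinite dimensional learning problem is optimal, provided that its reachable set contains the optimal trajectories. Their Theorem 1 shows that global polynomial minimizers converge when the value function is smooth and admissible. Here we determine how far these results carry over to stationary points and local minimizers.

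The first result can be improved. Because the initial time is random, all stationary points generate the same trajectories (Theorem 1). The condition on the reachable set can therefore be dropped whenever the infimum is attained.

The second result does not extend to local minimizers. Suppose that the state dimension is at least two and the control matrix is nonzero. For a dense set of smooth data, local minimizers of all large degrees approximate any prescribed admissible feedback law, in cost and away from the final time. For generic data they do so along a subsequence (Theorem 2). Thus there are problems with a smooth value function and no suboptimal stationary point for which the costs of polynomial local minimizers accumulate at every number above the optimum (Corollary 1).

Related work belongs mostly to policy optimization. Suboptimal stationary points are absent for linear gains in linear-quadratic problems [FGKM], and for unparametrized policies of nondegenerate diffusions on a torus [ZL]. Under a coverage condition, their suboptimality is controlled if the policy class is approximately closed under policy improvement [SG, BR]. The closest negative results that we know are [BR, Example 1] and the linear-quadratic example of Chen and Agazzi [CA]. They exhibit a bad local minimum in a specially chosen class with one or two parameters. Wang, Herbert and Gao [WHG] relate exponential sensitivity of trajectories to rough objectives over infinite horizons. In our result the problem and the horizon are fixed, the initial distribution is uniform, and standard ansatz spaces grow to exhaust all polynomials. We know of no earlier result of this kind.

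The construction uses a thin layer near the final time. There the feedback first contracts trajectories onto a hypersurface and then repels them from it. A tiny change of the coefficients knocks some of them off, which is expensive. This mechanism is borrowed from canards [BCDD], and the displacement is measured by an integral of Melnikov type [M]. The main task is to make it act in all directions of the ansatz space at once, at vanishing cost and with a very small change of the data.

Section 2 recalls the learning problem, and Section 3 treats its optimality conditions. Section 4 introduces the polynomial problems and two auxiliary results. Section 5 contains the construction, and Section 6 the main theorem.

We use the following notation. The gradient with respect to $y$ is $\nabla$. The space of polynomials in $(t,y)$ of total degree at most $n$ is $\mathcal P_n$, and $|v|_1$, $|v|_2$ are the norms of the vector of monomial coefficients of $v$. A sequence of functions indexed by $n$ is *negligible* if its $C^j$ norm is $O(n^{-l})$ for all $j,l$. Positive constants $c,C$ may change from line to line.

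## 2. Statement of the learning problem

Let $\Omega\subset\mathbb R^d$ be open, bounded and convex, and let $\omega\neq\emptyset$ be open with $\overline\omega\subset\Omega$. Fix $T,\beta>0$ and $B\in\mathbb R^{d\times M}$. Put $Q=[0,T]\times\overline\Omega$ and $S=\beta^{-1}BB^\top$. The control problem is to minimize

$$J(t_0,y_0,u)=\int_{t_0}^T\Big(\ell(t,y)+\frac\beta2|u|^2\Big)dt+g(y(T)),\qquad y'=f(t,y)+Bu,\quad y(t_0)=y_0 .$$

The *data* $\mathfrak a=(f,\ell,g)$ satisfy $f,\ell\in C([0,T];C^1(\overline\Omega))$ and $g\in C^1(\overline\Omega)$. The conditions $\ell,g\ge0$ of [KV1] can always be met by adding constants. The HJB equation is

$$\partial_tW+\ell+f^\top\nabla W-\tfrac12\nabla W^\top S\nabla W=0,\qquad W(T,\cdot)=g. \tag{1}$$

A function $v$ defines the feedback $U_v=-\beta^{-1}B^\top\nabla v$ and the closed loop $y'=f-S\nabla v$. If a $C^1$ function $W$ satisfies (1) along the graph of a controlled trajectory, then differentiating $W(t,y(t))$ gives

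$$J(t_0,y_0,u)=W(t_0,y_0)+\frac\beta2\int_{t_0}^T|u-U_W(t,y)|^2dt. \tag{2}$$

Let $\mathcal D=\mathcal D(\mathfrak a)$ be the set of *admissible* $v\in C([0,T];C^2(\overline\Omega))$, those whose closed loop trajectories from $[0,T]\times\overline\omega$ stay in $\Omega$ until time $T$. Denote the closed loop cost by $\mathcal V(t_0,y_0,v)$. The learning problem is to minimize

$$\mathcal J(v)=\mathbb E\,\mathcal V(t_0,y_0,v),\qquad v\in\mathcal D,$$

where $(t_0,y_0)$ is uniformly distributed on $(0,T)\times\omega$. By continuous dependence, the pairs $(\mathfrak a,v)$ with $v\in\mathcal D(\mathfrak a)$ form an open set, on which $\mathcal J$ is continuous.

## 3. Optimality conditions

Let $\mathcal G(v)$ be the union of the graphs of the closed loop trajectories starting in $(0,T]\times\omega$. Each of them extends slightly backwards within $\omega$, and the flow is a homeomorphism. Hence $\mathcal G(v)$ is relatively open in $(0,T]\times\mathbb R^d$.

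We use two facts from [KV1, Propositions 3–6 and their proofs]. First, $\mathcal V=\mathcal V(\cdot,\cdot,v)$ is $C^1$ on $\mathcal G(v)$, and

$$D\mathcal J(v)\varphi=\mathbb E\int_{t_0}^T\nabla\varphi^\top S(\nabla v-\nabla\mathcal V)(t,y(t))\,dt, \tag{3}$$

where $-\nabla\mathcal V(t,y(t))$ solves the adjoint equation of the closed loop. Second, if $v$ is *stationary*, that is $D\mathcal J(v)=0$, then $\mathcal V$ solves (1) and $U_{\mathcal V}=U_v$ on $\mathcal G(v)$.

**Theorem 1.** *Any two stationary points in $\mathcal D$ generate the same trajectory and control from every $(t_0,y_0)\in(0,T)\times\omega$. Consequently, if $\mathcal J$ attains its infimum on $\mathcal D$, then every stationary point is a global minimizer.*

*Proof.* Let $v_1,v_2$ be stationary and fix $y_0\in\omega$. Let $\mathcal T$ be the set of $s\in(0,T]$ for which their trajectories $y_1,y_2$ from $(s,y_0)$ coincide. This set is closed in $(0,T]$ and contains $T$.

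For $t_0\in\mathcal T$, the common graph is a compact subset of $\mathcal G(v_1)\cap\mathcal G(v_2)$. For $s$ near $t_0$, both graphs therefore lie in this intersection. Identity (2) gives

$$\mathcal V(s,y_0,v_2)-\mathcal V(s,y_0,v_1)=\frac\beta2\int_s^T|U_{v_2}-U_{v_1}|^2(t,y_2)\,dt,$$

and likewise with the indices exchanged. Adding the two identities shows that the feedback laws agree along both trajectories, so $y_1=y_2$. Thus $\mathcal T$ is also open, and $\mathcal T=(0,T]$. Finally, a minimizer in the open set $\mathcal D$ is stationary. ∎

**Remark 1.** Attainment cannot be omitted. Take $d=1$, $T=\beta=B=1$, $f=\ell=0$, $\omega=(-1,1)$ and $\Omega=(-5,5)$. For $k\geq2$, let $g$ be smooth with $0\le g\le k^2$, equal to $k^2$ on $[-1,1]$ and to $0$ on $[2,3]$. Then $v=0$ is stationary, with cost $k^2$. The cost of $v=k(y-3)^2/2$ is at most $4k+k\log4$.

## 4. Polynomial learning problem

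From now on $B\ne0$. For $r\in[0,1]$, the finite dimensional problems are

$$\min_{v\in X_k\cap\mathcal D}\ \mathcal J(v)+\gamma_kR(v),\qquad R(v)=\frac{1-r}2|v|_2^2+r|v|_1. \tag{4}$$

Since $\mathcal D$ is open, a local minimizer of (4) is also one under the constraint $v\in\overline{\mathcal D}$ used in [KV1].

Let $\Pi$ be the orthogonal projection onto $\ker B^\top$, and put $v^\circ(t,y)=v(t,\Pi y)$. Then $U_{v^\circ}=0$. To discard such directions we set $\mathcal Z_D=\{w\in\mathcal P_D:w^\circ=0\}$.

**Hypothesis 1.** *The sequence $\gamma_k\ge0$ is bounded. The spaces $X_k$ are spanned by monomials, and there is $q\in\mathbb N$ with $\mathcal P_{\lfloor k^{1/q}\rfloor}\subset X_k\subset\mathcal P_{k^q}$ for large $k$. If $\gamma_k>0$, then $v\in X_k$ implies $v^\circ\in X_k$.*

This covers the total degree spaces of [KV1], with space degree $k$ and time degree between two fixed positive powers of $k$. It covers the corresponding hyperbolic cross spaces if $\gamma_k=0$, or if the range of $B$ is spanned by coordinate vectors. Monomials with zero feedback may be deleted afterwards, because they enter (4) only through a separate summand.

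**Proposition 1.** *Assume Hypothesis 1. Let $v_k$ be local minimizers of (4) with $\gamma_k(1+|v_k|_2)\to0$. If $v\in\mathcal D$ and $U_{v_k}\to U_v$ in $C([0,T];C^1(\overline\Omega))$, then $v$ is stationary.*

*Proof.* For a fixed monomial $\varphi$ and large $k$, we have $|D\mathcal J(v_k)\varphi|\le\gamma_k(1+|v_k|_2)$. The states and adjoint states converge uniformly, so (3) gives $D\mathcal J(v)\varphi=0$. The claim follows by density of the polynomials. ∎

We shall see that $[0,T]$ cannot be replaced by all intervals $[0,T']$ with $T'<T$. The following notion produces the required local minimizers.

**Definition 1.** Let $\bar v\in\mathcal D$ and $0<\varepsilon<T$. A pair $(p,\rho)\in(\mathcal P_n\cap\mathcal D)\times(0,1]$ is an *$(n,q)$-trap for $(\bar v,\varepsilon)$* if, with $\lambda=\mathcal J(p)+n(|p|_1+2)\rho$, every $w\in\mathcal Z_{n^q}$ with $|w|_1\le\rho$ satisfies:

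- (T1) $p+w\in\mathcal D$ and $\|p+w-\bar v\|_{C([0,T-\varepsilon];C^2(\overline\Omega))}<\varepsilon$;
- (T2) $\mathcal J(p+w)>\mathcal J(\bar v)-\varepsilon$ and $\lambda<\mathcal J(\bar v)+\varepsilon$;
- (T3) $\mathcal J(p+w)>\lambda$ if $|w|_1=\rho$.

**Lemma 1.** *Suppose that such a trap exists. Let $X$ be a linear space with $\mathcal P_n\subset X\subset\mathcal P_{n^q}$, and let $0\le\gamma\le n$. If $\gamma>0$, assume that $X$ is invariant under $v\mapsto v^\circ$. Then $\mathcal J+\gamma R$ has a local minimizer $v$ on $X\cap\mathcal D$ with*

$$|\mathcal J(v)-\mathcal J(\bar v)|<\varepsilon,\qquad \|U_v-U_{\bar v}\|_{C([0,T-\varepsilon];C^1(\overline\Omega))}\le C\varepsilon,$$

*where $C$ depends only on $B$ and $\beta$.*

*Proof.* For $v\in X$ put $w(v)=(v-p)-(v-p)^\circ\in\mathcal Z_{n^q}$. The functions $v$ and $p+w(v)$ have the same feedback. Consider the cylinder $\{v\in X:|w(v)|_1\le\rho\}$. On it the objective is coercive if $\gamma>0$, and depends only on $w(v)$ if $\gamma=0$. Hence it has a minimizer $v$. Write $w=w(v)$.

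We claim that $\mathcal J(v)\le\lambda$. We may assume $\mathcal J(v)>\mathcal J(p)$. Then $\gamma>0$ and $R(v)\le R(p)\le\frac12(|p|_1+1)^2$, so $(1-r)|v|_2\le|p|_1+1$. The function $v-w$ lies in the cylinder and has the feedback of $p$. Therefore

$$\mathcal J(v)-\mathcal J(p)\le\gamma\big(R(v-w)-R(v)\big)\le n(|p|_1+2)\rho,$$

as claimed. By (T3), $v$ is interior to the cylinder. The estimates follow from (T1) and (T2). ∎

The next lemma shows that, after a very small deformation, integrals along sufficiently many curves detect every direction in $\mathcal Z_D$.

**Lemma 2.** *Let $I\subset(\tau,T)\subset(0,T)$ be an open interval and $N=d(D+1)^{d+1}$. Let $y_j,a_j:[\tau,T]\to\mathbb R^d$, $1\le j\le N$, be smooth. Suppose that $\|a_j\|_{C^0}$ and, for each $l$, $\|y_j\|_{C^l}$ are bounded independently of $j$ and $D$. Then for large $D$ there are $\xi_j,\pi_j\in C_c^\infty(I;\mathbb R^d)$, with $C^l$ norms at most $C_l\mathrm e^{-D}$ for every $l$, such that*

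$$\max_j\Big|\int_\tau^T(a_j+\pi_j)^\top S\nabla w(t,y_j+\xi_j)\,dt\Big|\ge\exp(-D^{\sigma_0})\,|w|_1\qquad\text{for all }w\in\mathcal Z_D .$$

*The exponent $\sigma_0$ depends only on $d$.*

*Proof.* Call a number *moderate* if it is at most $\exp(D^c)$ for large $D$, with $c$ depending only on $d$. Products of moderate numbers are moderate, and so are their powers with exponent polynomial in $D$. The coefficients of a polynomial of degree at most $D$ are bounded by a moderate multiple of its $L^2$ norm on a fixed cube, by Legendre expansion. They are also bounded by a moderate multiple of its maximum on the grid with coordinates in $\{0,\dots,D\}$, by Lagrange interpolation.

Identify $j$ with a triple $(i,k,z)$, where $1\le i\le d$, $0\le k\le D$ and $z\in\{0,\dots,D\}^d$. Fix a nonzero $\alpha\in C_c^\infty(I)$ with $\alpha\geq0$, and put

$$m_j(w)=\int_I\alpha(t)\,t^k\,\mathbf e_i^\top S\nabla w(t,z)\,dt .$$

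A polynomial $P(t)$ of degree at most $D$ satisfies $\int\alpha P^2\le|P|_1\max_k|\int\alpha t^kP|$. The two bounds above thus control the coefficients of $S\nabla w$ by a moderate multiple of $\max_j|m_j(w)|$. For $w\in\mathcal Z_D$ we have

$$w(t,y)=\int_0^1(y-\Pi y)^\top\nabla w\big(t,\Pi y+s(y-\Pi y)\big)\,ds,$$

and $y-\Pi y$ lies in the range of $S$. Hence $|w|_1$ is also at most a moderate multiple of $\max_j|m_j(w)|$.

Choose $\hat\alpha\in C_c^\infty(I)$ equal to one on the support of $\alpha$. For $\Gamma_0\ge1$ put $\hat\xi_j=\hat\alpha\,(z-y_j)$ and $\hat\pi_j=\Gamma_0\alpha\,t^k\mathbf e_i$. Define $\mathcal M(s):(\mathcal Z_D,|\cdot|_2)\to\mathbb R^N$ by

$$(\mathcal M(s)w)_j=\int_\tau^T(a_j+s\hat\pi_j)^\top S\nabla w(t,y_j+s\hat\xi_j)\,dt .$$

At $s=1$ this equals $\Gamma_0m_j(w)$ plus a term that is independent of $\Gamma_0$ and at most a moderate multiple of $|w|_2$. We can therefore choose a moderate $\Gamma_0$ with $|\mathcal M(1)w|\ge|w|_2$. Then $\|\mathcal M(s)\|\le\Gamma_1$ on $[0,1]$ for some moderate $\Gamma_1\geq1$.

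Since $\dim\mathcal Z_D\le N$, the function $P(s)=\det(\mathcal M(s)^*\mathcal M(s))$ is a polynomial of degree at most $2ND$, and $P(1)\ge1$. Chebyshev's extremal inequality [R] gives $|P(1)|\le(4/s_0)^{2ND}\max_{[0,s_0]}|P|$ for $0<s_0\leq1$.

Take $s_0=\mathrm e^{-D^2}/\Gamma_0$. For some $s\in[0,s_0]$, the product of the singular values of $\mathcal M(s)$ is at least $(s_0/4)^{ND}$. The smallest one is then at least $(s_0/4)^{ND}\Gamma_1^{-N}$, whose inverse is moderate. As $|w|_1\le\sqrt N|w|_2$, the functions $\xi_j=s\hat\xi_j$ and $\pi_j=s\hat\pi_j$ have the required properties. ∎

## 5. Construction of traps

From now on $d\ge2$. Let $\mathcal E$ be the Fréchet space of data that are $C^\infty$ on $Q$, with $g$ regarded as a function on $\{T\}\times\overline\Omega$. Since $Q$ is convex, there is a linear extension operator into functions with a fixed compact support that is bounded in every $C^l$ norm [S, Chapter VI, Theorem 5].

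Together with [BBL, Theorem 1], this gives the following Jackson estimate. For $v\in C^\infty(Q)$ and $n\ge l\geq1$ there is $p\in\mathcal P_n$ with

$$\|v-p\|_{C^j(Q)}\le C_l\,n^{j-l}\|v\|_{C^l(Q)},\qquad 0\le j\le l. \tag{5}$$

Fix $\mathfrak a=(f,\ell,g)\in\mathcal E$, extended with compact support. For $T_0$ close to $T$, the method of characteristics gives a smooth, compactly supported solution $W$ of (1) on $[T_0,T]\times\mathbb R^d$. Put $F=f-S\nabla W$.

Choose a unit vector $b$ with $Sb\ne0$, and let $h$ solve $\partial_th+F^\top\nabla h=0$ with $h(T,y)=b^\top y$. All derivatives of $h$ of positive order are bounded. After increasing $T_0$, we have

$$b^\top\nabla h\ge\tfrac12,\qquad0<\mu_0\le\mu:=\nabla h^\top S\nabla h\le\mu_1,\qquad|h-b^\top y|\le C_0(T-t). \tag{6}$$

Set $H=\max_{\overline\omega}b^\top y$, $A=(16C_0+2)/\mu_0$ and $C_1=8C_0+A\mu_1$.

For $0<8\eta<T-T_0$, put $\tau_k=T-(5-k)\eta$. The intervals $I_k=(\tau_{k-1},\tau_k)$, $k=-2,\dots,5$, subdivide $(T-8\eta,T)$. Choose $\alpha_k\in C_c^\infty(I_k)$ with $0\le\alpha_k\le2/\eta$ and integral one, and put $\chi_k(t)=\int_0^t\alpha_k$. The intervals have the following roles.

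| Interval | Role |
|---|---|
| $I_{-2}$ | pass from a given feedback to $U_W$ |
| $I_{-1}$ | push some trajectories out of $\overline\omega$ |
| $I_0$ | switch on the change of the data |
| $I_1,I_2,I_3$ | contract onto a level set of $h$ |
| $I_4$ | deform this level set by Lemma 2 |
| $I_5$ | repel from it |

Given $\bar v\in C^\infty(Q)$, define

$$v_\eta=(1-\chi_{-2})\bar v+\chi_{-2}W-A\eta\,\alpha_{-1}h .$$

Then $v_\eta=\bar v$ for $t\le T-8\eta$, and $v_\eta=W$ for $t\ge\tau_{-1}$. Moreover, $\nabla v_\eta$ is bounded on $Q$ uniformly in $\eta$. Hence, for any data $\tilde{\mathfrak a}$ with $\bar v\in\mathcal D(\tilde{\mathfrak a})$,

$$v_\eta\in\mathcal D(\tilde{\mathfrak a})\ \text{ for small }\eta,\qquad\mathcal J(v_\eta)\to\mathcal J(\bar v)\ \text{ as }\eta\to0, \tag{7}$$

where the costs are computed with $\tilde{\mathfrak a}$.

Choose a closed ball $\omega_\eta\subset\omega$ on which $b^\top y>H-\eta$. The *reference trajectories* are the solutions of $y'=f-S\nabla v_\eta$ on $[\tau_{-2},T]$ starting in $\omega_\eta$. They do not depend on $\bar v$, and for $\eta\le\eta_0$, with $\eta_0$ small, they stay in a compact subset of $\Omega$.

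Along them $\frac d{dt}h=A\eta\alpha_{-1}\mu$. By (6), they satisfy $h\le H+C_1\eta$. For $t\ge\tau_{-1}$, the value of $h$ on each is constant and at least $H+(8C_0+1)\eta$. Let $c_*$ be this value for the center of $\omega_\eta$. Then

$$H+\eta\le c_*\le H+C_1\eta,\qquad h\le c_*-\eta\ \text{ on }[\tau_0,T]\times\overline\omega. \tag{8}$$

Let $\mathcal N$ be the set of powers of $4$. For $n\in\mathcal N$ put $\delta=n^{-1/2}$, $c_n=c_*+20\delta$, and

$$\Sigma_n=\{(t,y)\in Q:t>\tau_{-1},\ |h-c_n|\le6\delta\},\qquad\Lambda=\{(t,y)\in Q:t\in\overline{I_{-1}},\ h\le H+C_1\eta\}.$$

The layers $\Sigma_n$ are pairwise disjoint.

**Proposition 2.** *Fix $\bar v\in C^\infty(Q)$, $\eta\le\eta_0$ and $q\in\mathbb N$. There is a negligible sequence $\Delta_n\in\mathcal E$, with $\Delta_n=0$ outside $\Sigma_n$, having the following property. Suppose that $\tilde{\mathfrak a}\in\mathcal E$ equals $\mathfrak a$ on $\Lambda$, equals $\mathfrak a+\Delta_n$ on $\Sigma_n$ for all large $n\in\mathcal N$, and satisfies $v_\eta\in\mathcal D(\tilde{\mathfrak a})$. Then $\tilde{\mathfrak a}$ has an $(n,q)$-trap for $(v_\eta,8\eta)$ for all large $n\in\mathcal N$.*

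*Proof.* Throughout, $n$ is large. Constants may depend on all fixed objects, but not on $n$, on the initial data, or on the perturbation $w$ below.

**Step 1: the feedback in the layer.** Put $D=n^q$. Choose $\sigma\in\mathbb N$ such that $\Gamma=\exp(n^\sigma)$ satisfies $\Gamma\geq\exp(D^{\sigma_0})$ and

$$\|w\|_{C^2(Q)}\le\Gamma|w|_1,\qquad|w|_1\le\Gamma\|w\|_{C(Q)}\qquad\text{on }\mathcal P_D .$$

Define

$$L_0=L_4=0,\quad L_1=\log^2n,\quad L_2=n^{\sigma+1},\quad L_3=n^{\sigma+3},\quad L_5=-n^{\sigma+2},\quad\rho=\mathrm e^{-\mu_0|L_5|/2}.$$

Fix an odd $\phi\in C_c^\infty((-4,4))$ with $\phi(x)=x$ on $[0,1]$, $\phi(2)=0$, and $\phi(x)\ge x(2-x)/2$ on $[0,2]$. Put $\delta_k=4^{-k}\delta$, $\phi_k(x)=\delta_k\phi(x/\delta_k)$, and

$$\psi(t,y)=\sum_{k=1}^5L_k\alpha_k(t)\int_0^{h(t,y)-c_n}\phi_k(x)\,dx .$$

Then $\nabla\psi=0$ unless $t>\tau_0$ and $|h-c_n|<\delta$. On $I_k$ we have

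$$|\nabla\psi|\le C|L_k|\min\{\delta,|h-c_n|\},\qquad|\nabla^2\psi|\le C|L_k|. \tag{9}$$

**Step 2: deformation of the level set.** At time $\tau_0$, the reference trajectories fill a neighborhood of a point $y_*$ with $h(\tau_0,y_*)=c_*$. Since $d\ge2$, there is a short fixed segment through $y_*$ orthogonal to $b$. Take $N=d(D+1)^{d+1}$ equally spaced points on it, and move each parallel to $b$ until $h=c_n$. By (6), they remain in that neighborhood.

This gives reference trajectories $y_1,\dots,y_N$ on which $h=c_n$ for $t\ge\tau_{-1}$. Their mutual distances are at least $c/N$. For $t\in[\tau_2,T]$ put

$$L(t)=L_3\alpha_3(t)+L_5\alpha_5(t),\qquad K_j(t)=\exp\int_{\tau_3}^tL(s)\mu(s,y_j(s))\,ds .$$

The signs of $L_3$ and $L_5$ give $0<K_j\le1$, and $K_j=1$ on $I_4$. Apply Lemma 2 with $\tau=\tau_2$, $I=I_4$ and $a_j=K_j\nabla h(\cdot,y_j)$. Put $\tilde y_j=y_j+\xi_j$.

Let $\zeta\in C_c^\infty(\mathbb R^d)$ equal one near $0$, with support so small that the terms in the following sum have disjoint supports:

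$$\Theta(t,y)=y+\sum_j\zeta\big(N(y-y_j)\big)\Big(\frac{\nabla h(t,y_j)}{|\nabla h(t,y_j)|^2}\,\pi_j^\top(y-\tilde y_j)-\xi_j\Big).$$

The difference $\Theta-y$ is negligible and vanishes for $t\notin I_4$. In particular $\Theta(t,\cdot)$ is a diffeomorphism. For $t\ge\tau_{-1}$ define

$$h_n=h(t,\Theta)-c_n,\qquad F_n=(D_y\Theta)^{-1}\big(F(t,\Theta)-\partial_t\Theta\big).$$

The map $\Theta$ carries solutions of $y'=F_n$ to solutions of $y'=F$, and $\Theta(t,\tilde y_j)=y_j$. Thus $h_n$ is a first integral of $F_n$, and $\tilde y_j$ is a solution on which $h_n=0$. The chain rule gives $\nabla h_n(t,\tilde y_j)=\nabla h(t,y_j)+\pi_j$. Lemma 2 therefore yields

$$\max_j\Big|\int_{\tau_2}^TK_j\,(\nabla h_n^\top S\nabla w)(t,\tilde y_j)\,dt\Big|\ge\Gamma^{-1}|w|_1\qquad\text{for }w\in\mathcal Z_D. \tag{10}$$

**Step 3: the polynomial and the data.** We have $\|v_\eta+\psi\|_{C^l(Q)}\le C_ln^{\sigma+3+l/2}$. Applying (5), with $l$ tending to infinity sufficiently slowly, we obtain $p\in\mathcal P_n$ such that $e_n=p-v_\eta-\psi$ is negligible. For $t\ge\tau_{-1}$ put

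$$W_n=W+e_n,\qquad f_n=F_n+S\nabla W_n,\qquad g_n=W_n(T,\cdot),$$

$$\ell_n=-\partial_tW_n-f_n^\top\nabla W_n+\tfrac12\nabla W_n^\top S\nabla W_n .$$

Then $W_n$ solves (1) for the data $(f_n,\ell_n,g_n)$, which differ negligibly from $\mathfrak a$. Take $\zeta_1\in C_c^\infty((-6,6))$ equal to one on $[-5,5]$, and set

$$\Delta_n=\chi_0(t)\,\zeta_1\big((h-c_n)/\delta\big)\,(f_n-f,\ \ell_n-\ell,\ g_n-g).$$

This sequence is negligible and vanishes outside $\Sigma_n$.

It remains to show that $(p,\rho)$ is a trap. All costs and closed loops now refer to $\tilde{\mathfrak a}$. Let $w\in\mathcal Z_D$ with $|w|_1\le\rho$. Let $y$ be a trajectory of $p+w$, considered as long as it stays in $\Omega$, and put $x(t)=h_n(t,y(t))$.

Wherever $t\ge\tau_0$ and $|x|\le4\delta$, the data are $(f_n,\ell_n,g_n)$ and $p=W_n+\psi$. There, for $t\in I_k$,

$$y'=F_n-S\nabla(\psi+w),\qquad x'=-L_k\alpha_k\,\mu\,\phi_k(x)-\nabla h_n^\top S\nabla w. \tag{11}$$

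We used that $h_n=h-c_n$ on each $I_k$ with $L_k\ne0$. The last term in (11) is at most $C\Gamma\rho$ in modulus.

**Step 4: admissibility.** Multiply the equation for $x$ by $\phi_k(x)(\phi_k(x)^2+\vartheta)^{-1/2}$, with $\vartheta>0$. This factor is bounded by one and vanishes for $|x|\ge\delta$, so the resulting identity holds without restriction on $x$. The integral of its left side over $[s_1,s_2]\subset\overline{I_k}$ has modulus at most $\min\{2\delta,|x(s_2)-x(s_1)|\}$. Letting $\vartheta\to0$ gives

$$\int_{s_1}^{s_2}|\nabla\psi(t,y)|\,dt\le C\big(\min\{\delta,|x(s_2)-x(s_1)|\}+\Gamma\rho\big). \tag{12}$$

Hence $y$ solves the closed loop equation of $v_\eta$ up to a forcing term whose $L^1$ norm tends to zero. By Gronwall's inequality, it stays uniformly $o(1)$-close to the trajectory of $v_\eta$ with the same initial data. Thus $p+w\in\mathcal D(\tilde{\mathfrak a})$. Since $\psi=0$ for $t\le\tau_0$, (T1) follows.

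**Step 5: splitting the cost.** Let $Y$ be the set of initial data with $t_0\le\tau_0$ whose trajectory for $w=0$ satisfies $|x(\tau_0)|\le2\delta$.

Before time $\tau_0$, the closed loop has a bounded Lipschitz constant, so $w$ changes $x(\tau_0)$ by at most $C\Gamma\rho=o(\delta)$. Afterwards $|x'|\le C\Gamma\rho$ wherever $\delta\le|x|\le4\delta$. By (8), trajectories with $t_0>\tau_0$ start at $x\le-\eta$. Consequently, for every $w$ and all $t\geq\tau_0$, trajectories from $Y$ satisfy $|x|\le3\delta$, and all others satisfy $|x|>\delta$.

Outside $Y$ the term $\nabla\psi$ never acts, and $w$ changes the cost by at most $C\Gamma\rho$. For $k=1,2$ put

$$\mathcal B_k(w)=\frac1{2\beta}\,\mathbb E\Big[\mathbf 1_Y\int_{\tau_k}^T|B^\top\nabla(\psi+w)(t,y)|^2dt\Big]\ge0 .$$

On $Y$, identity (2) splits the cost into three parts: the running cost up to $\tau_2$, the value $W_n(\tau_2,y(\tau_2))$, and the contribution to $\mathcal B_2(w)$. By (9) and Gronwall's inequality, $w$ changes the first two by at most $\mathrm e^{CL_2}\Gamma\rho$. Therefore

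$$\big|\mathcal J(p+w)-\mathcal J(p)-\mathcal B_2(w)+\mathcal B_2(0)\big|\le\mathrm e^{CL_2}\Gamma\rho. \tag{13}$$

**Step 6: the cost at the center.** Let $w=0$, $k\in\{1,2\}$ and $\nu_k=\mathrm e^{-\mu_0L_k/2}$. We divide the trajectories from $Y$ into three classes.

(a) Suppose $|x(\tau_{k-1})|\ge2\delta_k$. Since $\pm2\delta_k$ are equilibria during $I_k$, the same bound holds at $\tau_k$. The functions $\phi_l$ with $l>k$ vanish for $|x|\ge\delta_k$. So $\nabla\psi=0$ along the trajectory after $\tau_k$.

(b) Suppose $|x(\tau_{k-1})|\le(2-\nu_k)\delta_k$. Unless $x\equiv0$, on $I_k$ we have

$$\frac d{dt}\log\frac{|x|}{2\delta_k-|x|}\le-\mu_0L_k\alpha_k .$$

Hence $|x(\tau_k)|\le4\delta_k\nu_k\le\nu_k<\delta_5$. For $|x|\le\delta_5$ all $\phi_l$ are the identity. Thus $|x|$ does not increase until $\tau_4$. It is multiplied by at most $\mathrm e^{-\mu_0L_3}$ during $I_3$, and by at most $\mathrm e^{\mu_1|L_5|}$ during $I_5$. Since $L_3=n|L_5|$, we get $|x|\le\nu_k$ on $[\tau_k,T]$.

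(c) The remaining trajectories lie, at time $\tau_{k-1}$, in a set of volume at most $C\nu_k$, by (6). By (9) and Liouville's formula, the flow from $t_0$ to $\tau_{k-1}$ has Jacobian at least $\mathrm e^{-C(1+L_{k-1})}$. Their probability is therefore at most $C\mathrm e^{CL_{k-1}}\nu_k$.

Using (9) in (b) and (c), we obtain

$$\mathcal B_k(0)\le CL_3^2\big(\nu_k^2+\mathrm e^{CL_{k-1}}\nu_k\big)\le\nu_k^{1/2},\qquad k=1,2. \tag{14}$$

On $I_1$ we have $|\nabla\psi|\le CL_1\delta\to0$. Together with (14) for $k=1$, this gives $\mathbb E\int_{t_0}^T|B^\top\nabla\psi|^2dt\to0$. By Step 4 the trajectories converge uniformly, so $\mathcal J(p)\to\mathcal J(v_\eta)$.

Moreover, $|p|_1\le C\Gamma L_3$, so $n(|p|_1+2)\rho\to0$. Now (T2) follows from (13), (14) and $\mathcal B_2(w)\ge0$.

**Step 7: the cost on the boundary.** Let $|w|_1=\rho$. Choose $j$ attaining the maximum in (10), and put $\kappa=\Gamma^{-3}$.

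On $[\tau_{-2},\tau_0]$, the graph of $y_j$ lies in $\Lambda\cup\Sigma_n$. Thus $y_j$ solves the closed loop equation of $p$ up to an error $o(1)$. The exact solution through $(\tau_0,y_j(\tau_0))$, followed backwards, therefore reaches a point $(\tau_{-2},\hat y)$ with $\hat y$ at distance $o(1)$ from $\omega_\eta$.

Consider the initial data within distance $\kappa^2$ of $(\tau_{-2},\hat y)$. They belong to $Y$ and have probability at least $c\kappa^{2d+2}$. Their trajectories for $p+w$ satisfy $|y(\tau_0)-y_j(\tau_0)|\le C\kappa^2$.

On $[\tau_0,\tau_2]$, equation (11) gives $|x|'\le C\Gamma\rho$ as long as $|x|\le\delta_2$. Hence $|x|\le C\kappa^2$ there, and (12) gives $\int_{\tau_0}^{\tau_2}|\nabla\psi|\,dt\le C\kappa^2$. Comparing (11) with $\tilde y_j'=F_n(t,\tilde y_j)$, we find

$$\sup_{[\tau_0,T]}|y-\tilde y_j|\le C\kappa^2+C\int_{\tau_2}^T|B^\top\nabla(\psi+w)(t,y)|\,dt. \tag{15}$$

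We claim that the left side exceeds $\kappa$. Suppose not. Then $|x|\le C\kappa<\delta_5$, so $x'=-L\mu x-\nabla h_n^\top S\nabla w$ on $[\tau_2,T]$. Define $K$ like $K_j$, with $y$ in place of $y_j$. Then $K\le1$ and $K(\tau_2),K(T)\le\rho^2$. Integrating $(Kx)'$ gives

$$\Big|\int_{\tau_2}^TK\,(\nabla h_n^\top S\nabla w)(t,y)\,dt\Big|\le2\rho^2 .$$

The exponential is $1$-Lipschitz on $(-\infty,0]$, so $|K-K_j|\le CL_3\kappa$. The last integral therefore differs from the one in (10) by at most $CL_3\kappa\Gamma\rho$. Dividing by $\rho$, we obtain

$$\Gamma^{-1}\le2\rho+CL_3\Gamma^{-2},$$

which is false for large $n$. This proves the claim.

By (15) and the Cauchy–Schwarz inequality, each of these trajectories satisfies $\int_{\tau_2}^T|B^\top\nabla(\psi+w)|^2dt\ge c\kappa^2$. Hence

$$\mathcal B_2(w)\ge c\kappa^{2d+4}=c\exp\big(-(6d+12)n^\sigma\big).$$

The three quantities $\mathcal B_2(0)$, $\mathrm e^{CL_2}\Gamma\rho$ and $n(|p|_1+2)\rho$ are all at most $\exp(-cn^{\sigma+1})$. Thus (13) yields (T3). ∎

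## 6. Density of the local minimizers

**Theorem 2.** *Let $d\ge2$ and $B\ne0$.*

*(i) There is a dense set of data in $\mathcal E$ with the following property. For every $(X_k,\gamma_k)$ satisfying Hypothesis 1, every $r\in[0,1]$ and every $\bar v\in\mathcal D$, problem (4) has local minimizers $v_k$, for all large $k$, such that*

$$\mathcal J(v_k)\to\mathcal J(\bar v),\qquad U_{v_k}\to U_{\bar v}\ \text{ in }C([0,T'];C^1(\overline\Omega))\ \text{ for every }T'<T .$$

*(ii) For a residual set of data in $\mathcal E$, the same holds along a subsequence of the indices $k$, which may depend on $\bar v$ and on the spaces.*

*Proof.* (i) Fix $\mathfrak a\in\mathcal E$ and $l\in\mathbb N$. List the polynomials with rational coefficients as $\bar v_1,\bar v_2,\dots$, with each occurring infinitely often. Put $\eta_i=\eta_0(C_1+2)^{-i}$. Apply Proposition 2 to $\bar v_i$, $\eta_i$ and $q=i$, always with the same $W$ and $h$. Denote the resulting objects by $\Lambda_i$, $\Sigma_{i,n}$ and $\Delta_{i,n}$.

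Choose $n_i$ so large that $26n_i^{-1/2}\le\eta_i$ and $\sum_{n\ge n_i}\|\Delta_{i,n}\|_{C^{i+l}}\le2^{-i-l}$, where $n$ ranges over $\mathcal N$. Then

$$\tilde{\mathfrak a}=\mathfrak a+\sum_{i\ge1}\sum_{n\ge n_i}\Delta_{i,n}$$

belongs to $\mathcal E$ and lies within $2^{-l}$ of $\mathfrak a$ in $C^l$. Such data are therefore dense.

By (8), on $\Sigma_{i,n}$ with $n\ge n_i$ we have

$$H+\eta_i\le h\le H+(C_1+1)\eta_i<H+\eta_{i-1}.$$

So all these layers are disjoint. The set $\Lambda_i$ misses the layers with index $i'<i$, because $h<H+\eta_{i-1}$ on it. It misses those with $i'\ge i$, because $t\le T-6\eta_i$ on it. Hence Proposition 2 applies to $\tilde{\mathfrak a}$ for every $i$ for which the corresponding $v_{\eta_i}$ is admissible.

Let $\bar v\in\mathcal D(\tilde{\mathfrak a})$, $\varepsilon\in(0,T)$ and $q'\in\mathbb N$. Choose an admissible rational polynomial within $\varepsilon/4$ of $\bar v$, both in $C([0,T];C^2(\overline\Omega))$ and in cost. By (7), it occurs as $\bar v_i$ for some $i\ge q'$ such that $8\eta_i<\varepsilon/2$, $v_{\eta_i}$ is admissible, and $|\mathcal J(v_{\eta_i})-\mathcal J(\bar v_i)|<\varepsilon/4$. The traps of Proposition 2 are then $(n,q')$-traps for $(\bar v,\varepsilon)$, for all large $n\in\mathcal N$.

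Now let $q$ be as in Hypothesis 1, and take $q'=q^2+1$. For large $k$, choose $n\in\mathcal N$ with $n^q\le k<(4n)^q$. Then $\mathcal P_n\subset X_k\subset\mathcal P_{n^{q'}}$ and $\gamma_k\le n$, so Lemma 1 applies. Letting $\varepsilon\to0$ sufficiently slowly with $k$ proves (i).

(ii) Fix a rational polynomial $\bar v$ and an integer $l>1/T$. Let $\mathcal A$ be the open set of data for which $\bar v$ is admissible. Let $\mathcal O\subset\mathcal A$ consist of the data having an $(n,l)$-trap for $(\bar v,1/l)$ for some $n\ge l$.

For fixed $(p,\rho)$, conditions (T1)–(T3) are open in the data, since $w$ ranges over compact sets. Thus $\mathcal O$ is open. By the proof of (i), it is dense in $\mathcal A$, so $\mathcal A\setminus\mathcal O$ is nowhere dense.

Remove these countably many sets from $\mathcal E$. For the remaining data, approximation by rational polynomials shows that every admissible $\bar v$, every $\varepsilon$ and every $q'$ admit $(n,q')$-traps for infinitely many $n$. Conclude as before, with $k=n^q$. ∎

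Call $\mathfrak a\in\mathcal E$ *regular* if (1) has a solution $V\in C^\infty(Q)\cap\mathcal D$. By (2), $V$ then minimizes $\mathcal J$. This is the situation of the convergence theorem in [KV1]. It includes every convex linear-quadratic problem with smooth coefficients whose optimal trajectories from $[0,T]\times\overline\omega$ stay in $\Omega$.

**Corollary 1.** *Let $d\ge2$ and $B\ne0$. Every $C^\infty$ neighborhood of regular data contains regular data with the following properties, for every $(X_k,\gamma_k)$ satisfying Hypothesis 1 and every $r\in[0,1]$.*

*(a) Every stationary point of $\mathcal J$ in $\mathcal D$ is a global minimizer, and $\inf_{X_k\cap\mathcal D}\mathcal J\to\mathcal J(V)$.*

*(b) For every $J_*\ge\mathcal J(V)$, problem (4) has local minimizers $v_k$, for all large $k$, with $\mathcal J(v_k)\to J_*$.*

*Proof.* We first show that regularity is an open condition. Extend $V$ and $f$ with compact support, and extend $\ell$ and $g$ by means of (1). The characteristics solve

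$$y'=f-S\pi,\qquad\pi'=-\nabla\ell-D_yf^\top\pi,\qquad y(T)=z,\quad\pi(T)=\nabla g(z).$$

Here $\pi=\nabla V(t,y)$, so the maps $z\mapsto y(t)$ are diffeomorphisms of $\mathbb R^d$, equal to the identity outside a compact set. This persists under small perturbations of the data, extended with a fixed compact support. The method of characteristics then gives a smooth solution of the perturbed equation whose gradient is close to $\nabla V$. That solution is admissible.

We may therefore take regular data from the dense set in Theorem 2(i). Assertion (a) follows from Theorem 1 and polynomial approximation of $V$.

For (b), consider $\bar v=V+s\cos(\nu t)\,b^\top y$. The additional drift has a time primitive of size $O(s/\nu)$. By Gronwall's inequality, $\bar v$ is admissible for large $\nu$, uniformly for bounded $s$. By (2),

$$\mathcal J(\bar v)=\mathcal J(V)+\frac{s^2}2\,b^\top Sb\ \mathbb E\int_{t_0}^T\cos^2(\nu t)\,dt .$$

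The expectation tends to $T/4$ as $\nu\to\infty$. Hence we can choose $s$ and $\nu$ with $\mathcal J(\bar v)=J_*$ and apply Theorem 2(i). ∎

## 7. Conclusion

Averaging over initial times leaves the learning problem with at most one stationary family of trajectories. For $d\ge2$, $B\ne0$ and a dense set of smooth data, its polynomial discretizations nevertheless have local minimizers approaching every admissible feedback law, in the sense of Theorem 2. Each of them is a fixed point of the proximal gradient iteration of [KV1] for the exact average. A convergence theorem for that iteration covering all regular data must therefore use more than local minimality, for example the initialization or the compactness in Proposition 1.

The traps constructed here are exponentially narrow, and we do not claim that a typical run reaches one. The result does not cover dimension one, a fixed space degree, or the Monte Carlo objective. We also do not know whether it holds for analytic data, in particular for unperturbed linear-quadratic problems.

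## References

[BBL] T. Bagby, L. Bos, N. Levenberg. Multivariate simultaneous approximation. *Constr. Approx.* 18 (2002), 569–577.

[BCDD] E. Benoît, J.-L. Callot, F. Diener, M. Diener. Chasse au canard. *Collect. Math.* 32 (1981), 37–119.

[BCSW] O. Bokanowski, J.-F. Chassagneux, M. Scaratti, X. Warin. Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254.

[BR] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

[CA] C. X. Chen, A. Agazzi. A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. arXiv:2112.07612.

[FGKM] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[KV1] K. Kunisch, D. Vásquez-Varas. Optimal polynomial feedback laws for finite horizon control problems. arXiv:2302.09878. Statement numbers refer to this preprint.

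[KV2] K. Kunisch, D. Vásquez-Varas. Convergence of machine learning methods for feedback control laws: averaged feedback learning scheme and data driven methods. arXiv:2407.18403.

[KVW] K. Kunisch, D. Vásquez-Varas, D. Walter. Learning optimal feedback operators and their polynomial approximation. arXiv:2208.14120.

[KW] K. Kunisch, D. Walter. Optimal feedback control of dynamical systems via value-function approximation. arXiv:2302.13122.

[M] V. K. Melnikov. On the stability of the center for time-periodic perturbations. *Trans. Moscow Math. Soc.* 12 (1963), 1–57.

[R] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[S] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[SG] B. Scherrer, M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*, 2014.

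[WHG] T. Wang, S. Herbert, S. Gao. Fractal landscapes in policy optimization. arXiv:2310.15418.

[ZL] M. Zhou, J. Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.
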